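\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\re}{\mathfrak{Re}\,}
\newcommand{\im}{\mathfrak{Im}\,}

\title{\bf On the number of conical intersections for the three-inputs controlled Schr\"odinger equation in finite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adiabatic control of an $n$-level system with three inputs relies on conical intersections between its energy levels, which Chittaro and Mason proved to be structurally stable. We determine how many such intersections can coexist. For every $n$ we construct Hamiltonians with exactly $n^2(n^2-1)/12$ conical intersections, which is the known upper bound. We then show that any prescribed pair of subsequent levels, for instance the lowest one, can carry at least $n^4/12-6n^3$ of them. Finally, we consider control Hamiltonians whose nontrivial linear combinations have a simple lowest eigenvalue. The largest number of intersections of the two lowest levels that they can guarantee for almost every drift is of order $n^3$.
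\end{abstract}

\section{Introduction}

An $n$-level quantum system driven by three external fields is modelled by the equation
\begin{equation}\label{schr}
\ii\frac{d\psi}{dt}=\big(H_0+u_1(t)H_1+u_2(t)H_2+u_3(t)H_3\big)\psi(t),\qquad \psi(t)\in\C^n,
\end{equation}
where the drift $H_0$ and the control Hamiltonians $H_1,H_2,H_3$ are Hermitian matrices. When the controls follow a smooth path slowly, the population of a simple energy level is almost conserved. It can be transferred to a neighboring level by leading the path through a point at which the two levels intersect conically. This idea was used in \cite{AB}, and was turned into a general control strategy in \cite{BCMS} for two inputs and real Hamiltonians.

The system \eqref{schr} was treated by Chittaro and Mason \cite{CM}. Their strategy is supported by two qualitative results on the spectrum: double eigenvalues are generically conical \cite[Proposition B.1]{CM}, and a conical intersection survives small perturbations of the Hamiltonian \cite[Theorem 4.8]{CM}. The second one is proved by means of the \emph{non-mixing field} of the two levels, a vector field on the space of controls for which every conical intersection is a sink or a source. In a three-level example, they use its flow to locate two intersections.

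It is natural to ask how far these results can be pushed. How many stable intersections can be present at the same time? How many of them can belong to one non-mixing field? How many survive if the perturbation of the drift is no longer required to be small?

An upper bound for the first question is known. Frank, P\'alyi, Pint\'er and Varjas \cite{FPPV} obtained the bound $n^2(n^2-1)/12$ from the degree of a determinantal variety, and gave an example attaining it for $n=3$. The bound counts complex solutions, and the difficulty is to make them real. For general $n$, the largest counts of which we are aware come from spin systems \cite{KG,Bruno}. If $H_1,H_2,H_3$ are the spin matrices, topological sum rules force $(n^3-n)/6$ intersections for a generic drift, of which $n-1$ are between the two lowest levels. Chern numbers larger than those of a spin were found for $n=4$ in \cite{Alpin}. For real symmetric matrices, the analogue of the second question for the lowest levels is the problem of counting the nodes on a three-dimensional spectrahedron; see \cite{DI,ORSV} for $n=4$ and \cite{BKK} for $n=5$.

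The purpose of this paper is to answer the three questions by constructing examples.
\begin{itemize}
\item The maximal total number of conical intersections is exactly $n^2(n^2-1)/12$, for every $n\geq2$ (Theorem~\ref{th:total}).
\item For any prescribed pair of subsequent levels, the maximal number lies between $n^4/12-6n^3$ and $n^4/12$. Asymptotically, all the intersections allowed in the whole spectrum can thus be sinks and sources of a single non-mixing field (Theorem~\ref{th:pair}).
\item Assume that the lowest eigenvalue of $v_1H_1+v_2H_2+v_3H_3$ is simple for all $\vv\neq0$. Suitable control Hamiltonians of this kind force at least $2\lfloor n/12\rfloor^3$ conical intersections between the two lowest levels for almost every drift, and none of them force more than $n(n-1)^2$ (Theorem~\ref{th:drift}).
\end{itemize}
The first two results come from one construction. We order the basis vectors in a chain and couple them weakly, so that the effective coupling between the $a$-th and the $b$-th vector is close to a product of $b-a$ real functions. A perturbation of this product, in the spirit of the classical constructions of real curves by Harnack, Hilbert and Brusotti, has $(b-a)^2$ real zeros, and $\sum_{a<b}(b-a)^2=n^2(n^2-1)/12$. To bring the zeros to the same pair of levels, we transplant the construction to a sphere, where hyperplanes can be replaced by thin bands.

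The paper is organized as follows. Section~\ref{s:prel} contains the definitions and the upper bound. Section~\ref{s:chain} presents the general construction and the extremal example. Section~\ref{s:pair} deals with a prescribed pair of levels, and Section~\ref{s:drift} with arbitrary drifts. Section~\ref{s:final} collects some remarks. Appendix~\ref{app} constructs drifts with few intersections.

\section{Notations and preliminary results}\label{s:prel}

We denote by $\Herm(m)$ the real vector space of Hermitian $m\times m$ matrices, by $\id$ the identity matrix ($\id_2$ in size two), and by $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices. The Hermitian product $\langle\cdot,\cdot\rangle$ is linear in its second argument, and $x\cdot y$ is the Euclidean product. A zero of a map between manifolds of equal dimension is \emph{nondegenerate} if the differential there is invertible. Empty products are equal to one.

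\subsection{General setting}

A \emph{Hamiltonian of dimension $n\geq2$} is a map
\[
H(\uu)=H_0+H_{\uu},\qquad H_{\uu}=u_1H_1+u_2H_2+u_3H_3,\qquad \uu\in\R^3,
\]
which we identify with the quadruple $(H_0,\dots,H_3)\in\Herm(n)^4$. Its eigenvalues, repeated according to multiplicity, are $\lambda_0(\uu)\leq\dots\leq\lambda_{n-1}(\uu)$.

\begin{definition}[\cite{CM}]
A point $\bar\uu$ is a \emph{conical intersection} between $\lambda_j$ and $\lambda_{j+1}$ if $\lambda_j(\bar\uu)=\lambda_{j+1}(\bar\uu)$ has multiplicity two and $\lambda_{j+1}(\uu)-\lambda_j(\uu)\geq c|\uu-\bar\uu|$ near $\bar\uu$, for some $c>0$.
\end{definition}

The total number of conical intersections is the number of such pairs $(\bar\uu,j)$.

Let $\psi_1,\psi_2$ be an orthonormal basis of the eigenspace of a double eigenvalue of $H(\bar\uu)$. The \emph{conicity matrix} $\mathcal M$ is the $3\times3$ matrix with rows
\[
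\Big(\langle\psi_1,H_k\psi_2\rangle,\ \overline{\langle\psi_1,H_k\psi_2\rangle},\ \langle\psi_2,H_k\psi_2\rangle-\langle\psi_1,H_k\psi_1\rangle\Big),\qquad k=1,2,3.
\]
We use two facts from \cite[Propositions 3.2 and 4.2]{CM}. First, $\bar\uu$ is conical if and only if the real number $\det\mathcal M/(2\ii)$ is nonzero. Second, consider the non-mixing field $\mathbf m\times\overline{\mathbf m}/(2\ii)$, where $m_k=\langle\phi_j,H_k\phi_{j+1}\rangle$ and $\phi_j,\phi_{j+1}$ are unit eigenvectors for $\lambda_j,\lambda_{j+1}$. Its trajectories starting near $\bar\uu$ reach $\bar\uu$ in finite positive time if $\det\mathcal M/(2\ii)<0$, and in finite negative time if $\det\mathcal M/(2\ii)>0$. We call $\bar\uu$ a \emph{sink} in the first case and a \emph{source} in the second.

\subsection{Nodes}

It is convenient to treat the eigenvalue as a fourth parameter.

\begin{definition}
Let $\mathcal X$ be an oriented four-dimensional manifold and let $N:\mathcal X\to\Herm(m)$ be smooth. A point $x$ is a \emph{node} of $N$ if $\ker N(x)$ has dimension two and the map
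\begin{equation}\label{compr}
T_x\mathcal X\ni\zeta\longmapsto\langle\,\cdot\,,dN(x)[\zeta]\,\cdot\,\rangle\big|_{\ker N(x)}
\end{equation}
is an isomorphism onto the space of Hermitian forms on $\ker N(x)$. The \emph{index} of the node is the number of negative eigenvalues of $N(x)$. Its \emph{sign} is the sign of the determinant of \eqref{compr}.
\end{definition}

Here a Hermitian form is identified with its matrix $S$ in a basis of the kernel, and $\Herm(2)$ is oriented by the coordinates $(S_{11},S_{22},\re S_{12},\im S_{12})$. Since $GL_2(\C)$ is connected, the sign does not depend on the basis.

For $N(\uu,\lambda)=H(\uu)-\lambda\,\id$, the determinant of \eqref{compr} is a fixed nonzero multiple of $\det\mathcal M/(2\ii)$. Hence \emph{the nodes of index $j$ of $H(\uu)-\lambda\,\id$ correspond bijectively to the conical intersections between $\lambda_j$ and $\lambda_{j+1}$, and the sign separates the sinks from the sources.}

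\begin{lemma}\label{lem:schur}
Let $N=\begin{pmatrix}A&C\\C^*&D\end{pmatrix}$ with $D(x)$ invertible, and let $S=A-CD^{-1}C^*$ be the Schur complement. Then $x$ is a node of $N$ if and only if it is a node of $S$. The signs agree, and the indices differ by the number of negative eigenvalues of $D(x)$. Moreover, a node persists, with its index and sign, under $\mathcal C^1$-small perturbations of $N$.
\end{lemma}

\begin{proof}
Nodes, indices and signs are unchanged if $N$ is replaced by $P^*NP$, with $P$ smooth and invertible, because the terms containing $dP$ vanish on the kernel. The first claims follow, since $N=P^*(S\oplus D)P$ for a block triangular $P$. At a node, we can choose a constant basis in which $S$ has size two. Being a node then means being a nondegenerate zero of $(S_{11},S_{22},\re S_{12},\im S_{12})$, and such zeros persist.
\end{proof}

The next bound is that of \cite{FPPV}. We recall the argument, in a form which needs no genericity assumption.

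\begin{proposition}\label{pr:upper}
A Hamiltonian of dimension $n$ has at most $n^2(n^2-1)/12$ conical intersections. If equality holds, it has no other multiple eigenvalue.
\end{proposition}

\begin{proof}
The complex $n\times n$ matrices of rank at most $n-2$ form an irreducible variety $V$ of degree $n^2(n^2-1)/12$ (see \cite{FPPV}). If there is a node, then $\id,H_1,H_2,H_3$ are linearly independent, so the matrices $H(\uu)-\lambda\,\id$ with $(\uu,\lambda)\in\C^4$ form a four-dimensional affine space $\Lambda$. Near a node, $V\cap\Lambda$ is the zero set of a holomorphic $2\times2$ Schur complement, whose differential is the complexification of \eqref{compr}. Every node is therefore an isolated point of $V\cap\Lambda$. By B\'ezout's inequality \cite[Example 8.4.2]{Fulton}, $V\cap\Lambda$ has at most $\deg V$ irreducible components.
\end{proof}

\section{A general construction of conical intersections}\label{s:chain}

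\subsection{Nodes of weakly coupled chains}

Let $d_1,\dots,d_m$, $f_1,\dots,f_{m-1}$ and $g$ be smooth real functions on an oriented four-dimensional manifold $\mathcal X$. Given $\delta,\eta>0$ and real constants $w_{kl}$, $1\leq k<l<m$, we define $N:\mathcal X\to\Herm(m)$ by
\begin{equation}\label{chain}
N_{pp}=d_p,\qquad N_{k,k+1}=\eta\,(f_k+\ii\delta g),\qquad N_{k,l+1}=\eta^{\,l+1-k}\,\delta^2w_{kl}\quad(k<l).
\end{equation}
The nodes of $N$ will be found near two kinds of points.

\begin{definition}
A point $x\in\mathcal X$ is a \emph{simple point} of type $(a,b;k)$, where $a\leq k<b$, if
\begin{itemize}
\item among all the $d_p$ and $f_p$, exactly $d_a,d_b,f_k$ vanish at $x$;
\item $g(x)=0$, and $(d_a,d_b,f_k,g)$ are local coordinates at $x$.
\end{itemize}
It is a \emph{double point} of type $(a,b;k,l)$, where $a\leq k<l<b$, if
\begin{itemize}
\item among all the $d_p$ and $f_p$, exactly $d_a,d_b,f_k,f_l$ vanish at $x$;
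\item $g(x)>0$, and $(d_a,d_b,f_k,f_l)$ are local coordinates at $x$.
\end{itemize}
\end{definition}

At a double point of type $(a,b;k,l)$, the quantity
\[
\omega_{kl}=\frac{\prod_{k<p\leq l}(-d_p)}{\prod_{k<p<l}f_p}
\]
is well defined and nonzero. We consider finite sets $Z$ of simple and double points which satisfy the following assumption.

\smallskip
\noindent{\bf (S)} For each pair $k<l$, the sign of $\omega_{kl}$ is the same at all the points of $Z$ of type $(a,b;k,l)$, whatever $a$ and $b$.

\begin{proposition}\label{pr:chain}
Let $Z$ satisfy {\bf (S)}, and fix disjoint neighborhoods of its points. There exist constants $w_{kl}$ such that the following holds for every small enough $\delta$ and every $\eta$ small enough in terms of $\delta$. The matrix \eqref{chain} has a node in the neighborhood of each simple point of $Z$, and two nodes of opposite signs in the neighborhood of each double point. The nodes associated with $x\in Z$ have index $\#\{p:d_p(x)<0\}$.
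\end{proposition}

\begin{proof}
\emph{Step 1: the effective coupling.} Let $x\in Z$, and let $a<b$ be the indices with $d_a(x)=d_b(x)=0$. Near $x$, the matrix obtained from $N$ by deleting the rows and columns $a,b$ is $\mathrm{diag}(d_p)_{p\neq a,b}+O(\eta)$. For small $\eta$ it is invertible and has $\#\{p:d_p(x)<0\}$ negative eigenvalues. Let $S$ be the corresponding Schur complement, with entries labelled by $a,b$.

Set $\Delta=\mathrm{diag}(\eta,\eta^2,\dots,\eta^m)$. The matrix $\Delta N\Delta^{-1}$ is a polynomial in $\eta$. Its value $T$ at $\eta=0$ is upper triangular, with
\[
T_{pp}=d_p,\qquad T_{k,k+1}=f_k+\ii\delta g,\qquad T_{k,l+1}=\delta^2w_{kl}.
\]
The Schur complement of $\Delta N\Delta^{-1}$ has diagonal entries $S_{aa},S_{bb}$ and upper entry $\eta^{a-b}S_{ab}$. These three functions therefore extend smoothly to $\eta=0$. Expanding the inverse of a triangular matrix in a finite Neumann series, we find that their values at $\eta=0$ are $d_a$, $d_b$ and
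\[
\sum_{a=p_0<p_1<\dots<p_s=b}\frac{T_{p_0p_1}T_{p_1p_2}\cdots T_{p_{s-1}p_s}}{(-d_{p_1})\cdots(-d_{p_{s-1}})}.
\]
Let $E$ be this sum multiplied by the nonvanishing real function $\prod_{a<p<b}(-d_p)$. It is a polynomial in $\delta$ with smooth coefficients. Sorting the sequences $(p_0,\dots,p_s)$ by the number of their steps longer than one, we get
\begin{equation}\label{E}
E=\prod_{a\leq p<b}(f_p+\ii\delta g)+\delta^2\sum_{a\leq k'<l'<b}w_{k'l'}\prod_{k'<p\leq l'}(-d_p)\prod_{\substack{a\leq p<b\\ p\notin[k',l']}}f_p+O(\delta^3).
\end{equation}
By the implicit function theorem and Lemma~\ref{lem:schur}, every nondegenerate zero of $E$ on the surface $\{d_a=d_b=0\}$ near $x$ yields, for small $\eta$, a node of $N$ with the required index. Zeros whose Jacobians have opposite signs yield nodes of opposite signs.

\emph{Step 2: simple points.} If $x$ has type $(a,b;k)$, we parametrize the surface by $f_k=\delta X$, $g=Y$. Then $E/\delta$ extends to a smooth function of $(X,Y,\delta)$. At $\delta=0$ it equals $c(Y)(X+\ii Y)$, with $c(0)\neq0$. The origin is a nondegenerate zero, and it persists for small $\delta$, whatever the constants $w_{k'l'}$.

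\emph{Step 3: double points.} If $x$ has type $(a,b;k,l)$, we parametrize the surface by $f_k=\delta X$, $f_l=\delta Y$. Now $E/\delta^2$ extends smoothly to $\delta=0$, where it equals
\begin{equation}\label{model}
c\,\Big[\big(X+\ii g(x)\big)\big(Y+\ii g(x)\big)+\mu(x)\Big],\qquad c=\prod_{\substack{a\leq p<b\\p\neq k,l}}f_p(x)\neq0.
\end{equation}
Here $c\,\mu(x)$ is the value at $x$ of the sum in \eqref{E}. Since $f_k(x)=f_l(x)=0$, only the terms with $k'\leq k$ and $l'\geq l$ contribute. Hence
\[
\mu(x)=\omega_{kl}(x)\,w_{kl}+\big(\text{a real linear combination of the $w_{k'l'}$ with $l'-k'>l-k$}\big).
\]
We choose the constants $w_{kl}$ in order of decreasing $l-k$. By {\bf (S)} and the finiteness of $Z$, at each stage we can take $w_{kl}$ with the sign of $\omega_{kl}$, and so large in modulus that $\mu(x)>g(x)^2$ at all the points of $Z$ of type $(a,b;k,l)$.

The real and imaginary parts of the bracket in \eqref{model} are $XY+\mu(x)-g(x)^2$ and $g(x)(X+Y)$. They vanish at the two points
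\[
X=-Y=\pm\sqrt{\mu(x)-g(x)^2},
\]
where their Jacobian $g(x)(Y-X)$ takes opposite nonzero values. Both zeros persist for small $\delta$, and the corresponding points of $\mathcal X$ tend to $x$ as $\delta\to0$.
\end{proof}

\subsection{The basic example}

With affine functions $d_p,f_k,g$, the construction reaches the bound of Proposition~\ref{pr:upper}.

\begin{theorem}\label{th:total}
For every $n\geq2$ there is a nonempty open set of Hamiltonians of dimension $n$ which have exactly $(j+1)^2(n-j-1)$ conical intersections between $\lambda_j$ and $\lambda_{j+1}$, for $j=0,\dots,n-2$, and no other multiple eigenvalue. In particular, the maximal number of conical intersections in dimension $n$ is
\[
\frac{n^2(n^2-1)}{12}.
\]
\end{theorem}

\begin{proof}
Take $m=n$, $\mathcal X=\R^4$ with coordinates $(u_1,u_2,u_3,\lambda)$, and
\[
d_p=p^2-pu_3-\lambda,\qquad f_p=p^2-pu_1+u_2,\qquad g=u_1.
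\]
The matrix \eqref{chain} is then of the form $H(\uu)-\lambda\,\id$.

The equations $d_a=d_b=0$ give $(u_3,\lambda)=(a+b,-ab)$, and then $d_p=(p-a)(p-b)$. The equations $f_k=f_l=0$ give $(u_1,u_2)=(k+l,kl)$, and then $f_p=(p-k)(p-l)$ and $g>0$. The equations $f_k=g=0$ give $(u_1,u_2)=(0,-k^2)$, and then $f_p=p^2-k^2$. Thus there is exactly one simple or double point of each type. Let $Z$ be the set of all these points. At a double point, the numerator of $\omega_{kl}$ is positive and its denominator depends only on $k,l$, so that {\bf (S)} holds.

By Proposition~\ref{pr:chain}, each pair $a<b$ provides
\[
(b-a)+2\binom{b-a}{2}=(b-a)^2
\]
nodes, all of index $b-a-1$. There are $n-j-1$ pairs with $b-a=j+1$, which gives at least $(j+1)^2(n-j-1)$ nodes of index $j$. By Lemma~\ref{lem:schur}, the same holds for all nearby Hamiltonians. Since $\sum_{s=1}^{n-1}s^2(n-s)=n^2(n^2-1)/12$, Proposition~\ref{pr:upper} excludes any further multiple eigenvalue.
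\end{proof}

\begin{remark}
If $H_0$ is replaced by $\eps H_0$, $\eps>0$, the intersections are rescaled by $\eps$. They are thus all born from the $n$-fold degeneracy of $H_\uu$ at the origin. This is the situation considered in \cite{FPPV}, whose bound is therefore sharp for every multiplicity.
\end{remark}

\section{An improvement of the construction: a single pair of levels}\label{s:pair}

In the previous example the index varies from node to node, because an affine function $d_p$ changes sign across its zero set. A quadratic function on a sphere, on the contrary, can have a constant sign outside a thin band. We first show that quadratic entries can be produced at the price of doubling the dimension. The doubling reduces the count by a factor $2^4$, which is recovered exactly because each of the four equations defining a double point becomes quadratic.

\subsection{Matrices with quadratic entries}

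The next proof perturbs the classical description of a ball by a linear inequality in Dirac matrices (see e.g.\ \cite{NT}).

\begin{proposition}\label{pr:quad}
Let $B\in\Herm(r)$ be positive definite. Let $G:\R^4\to\Herm(r)$ be homogeneous quadratic and let $K:\R^4\to\Herm(2r)$ be affine. Assume that
\begin{equation}\label{quad}
N(t,\xi)=\id_2\otimes\big(tB+G(\xi)\big)+K(\xi),\qquad(t,\xi)\in\R\times S^3,
\end{equation}
has at least $M$ nodes of index $j$ of each sign. Then there is a Hamiltonian of dimension $4r$ with at least $M$ sinks and $M$ sources between $\lambda_j$ and $\lambda_{j+1}$.
\end{proposition}

\begin{proof}
Fix $M$ nodes of each sign. For $x\in\R^4$ let $Q(x)=x_4\,\id_2+\ii(x_1\sigma_1+x_2\sigma_2+x_3\sigma_3)$, so that
\[
Q(x)Q(x')^*+Q(x')Q(x)^*=2\,(x\cdot x')\,\id_2.
\]
Write $G(x)=\sum_{\alpha,\beta}x_\alpha x_\beta G_{\alpha\beta}$ with $G_{\alpha\beta}\in\Herm(r)$, and set $Y(x)=\sum_{\alpha,\beta}x_\beta\,Q(e_\alpha)\otimes G_{\alpha\beta}$, where $(e_\alpha)$ is the canonical basis. Then
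\[
Y(x)\big(Q(x)^*\otimes\id\big)+\big(Q(x)\otimes\id\big)Y(x)^*=2\,\id_2\otimes G(x).
\]
For $\eps>0$, consider the affine map $L:\R^4\to\Herm(4r)$ given by
\[
L(x)=\begin{pmatrix}\id_2\otimes B+\eps K(x)&C(x)\\C(x)^*&\id_2\otimes B\end{pmatrix},\qquad C(x)=Q(x)\otimes B-\frac\eps2\,Y(x).
\]
Its lower right block is positive definite, and the Schur complement is
\[
S(x)=(1-|x|^2)\,\id_2\otimes B+\eps\big(\id_2\otimes G(x)+K(x)\big)-\frac{\eps^2}{4}\,Y(x)(\id_2\otimes B^{-1})Y(x)^*.
\]
As $\eps\to0$, the map $(t,\xi)\mapsto\eps^{-1}S(\sqrt{1-\eps t}\,\xi)$ converges to $N$ in $\mathcal C^1$ on compact sets. By Lemma~\ref{lem:schur}, for small $\eps$ the map $L$ has $M$ nodes of index $j$ of each sign. They are close to the components $\xi$ of the chosen nodes of $N$.

It remains to single out an eigenvalue parameter. Choose $e\in S^3$ different from all these $\xi$, and $c\in(0,1)$ larger than all the numbers $e\cdot\xi$. For small $\eps$, the matrix $P=L(ce)$ is positive definite and our nodes of $L$ lie in the half-space $\{e\cdot x<c\}$. Let $\widetilde L$ be the linear map on $\R\times\R^4$ with $\widetilde L(1,x)=L(x)$, and let
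\[
\Pi=\{(x_0,x):cx_0-e\cdot x=1\}.
\]
The map $x\mapsto(1,x)/(c-e\cdot x)$ is a diffeomorphism from the half-space onto an open subset of $\Pi$. It pulls $\widetilde L$ back to the product of $L$ and a positive function. So $\widetilde L|_\Pi$ also has $M$ nodes of index $j$ of each sign.

The vector $(1,ce)$ is parallel to $\Pi$. We can thus choose affine coordinates $(\uu,\lambda)$ on $\Pi$ with $\partial_\lambda=-(1,ce)$. In these coordinates, $P^{-1/2}\widetilde LP^{-1/2}$ has the form $H(\uu)-\lambda\,\id$.
\end{proof}

\subsection{An asymptotically optimal result}

\begin{theorem}\label{th:pair}
Let $n>72$ and $0\leq j\leq n-2$. There is a nonempty open set of Hamiltonians of dimension $n$ with at least $n^4/24-3n^3$ sinks and at least $n^4/24-3n^3$ sources between $\lambda_j$ and $\lambda_{j+1}$. Consequently, for all $n\geq2$ and all $j$, the maximal number $\mathcal N_j(n)$ of conical intersections between $\lambda_j$ and $\lambda_{j+1}$ satisfies
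\[
\frac{n^4}{12}-6n^3\leq\mathcal N_j(n)\leq\frac{n^2(n^2-1)}{12}.
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pr:upper}, and the lower bound is trivial for $n\leq72$. Let $n>72$, $r=\lfloor(n-5)/4\rfloor$, $m=2r$, and fix $q\in\{0,\dots,r\}$. We first construct nodes of index $2q$ in dimension $4(r+1)$. We work on $\mathcal X=\R\times S^3$ and write $\xi=(y,\xi_4)$ with $y\in\R^3$. Each small parameter below is chosen after the preceding ones.

\emph{Step 1: the functions $d_p$.} For $1\leq p\leq r$ and a small $\tau>0$, set
\[
s_p=-1,\quad\nu_p=(1,p^2\tau^2,p\tau)\quad\text{if }p\leq q,\qquad\qquad
s_p=1,\quad\nu_p=(p^2\tau^2,1,p\tau)\quad\text{if }p>q.
\]
Consider the great circles $\{\nu_p\cdot y=0\}$ of $S^2$. Two of them, with indices $p\neq p'$, meet in the direction $(1,pp'\tau^2,-(p+p')\tau)$ if both signs are positive, in the direction $(pp'\tau^2,1,-(p+p')\tau)$ if both are negative, and near $(0,0,\pm1)$ otherwise. Therefore, at their two common points, the function
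\[
\theta(y)=y_3^2+2y_2^2
\]
differs by less than $1/4$ from the number of negative signs among $s_p,s_{p'}$. No three circles have a common point. This follows from the Vandermonde determinant if the three signs are equal, and from the directions just computed otherwise.

For $1\leq p\leq r$ and a small $\alpha>0$, set
\[
\ell_p(y)=\nu_p\cdot y,\qquad\ell_{p+r}(y)=\nu_p\cdot y-\alpha,\qquad s_{p+r}=s_p.
\]
Let $1\leq a<b\leq m$ with $b-a\neq r$. The circles $\{\ell_a=0\}$ and $\{\ell_b=0\}$ meet transversally at two points. No other $\ell_p$ vanishes there, since the circles $\{\ell_p=0\}$ and $\{\ell_{p+r}=0\}$ are disjoint and close to each other. For a small $\kappa>0$ we define
\[
d_p=t+s_p\big(\ell_p(y)^2-\kappa^2\big),\qquad p=1,\dots,m.
\]
On the sphere $\{t=\xi_4=0\}$, the equations $d_a=d_b=0$ read $\ell_a=\pm\kappa$, $\ell_b=\pm\kappa$. They have eight solutions, at which
\begin{enumerate}
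\item[(i)] $(d_a,d_b,t,\xi_4)$ are local coordinates on $\mathcal X$;
\item[(ii)] $s_pd_p>0$ for all $p\neq a,b$;
\item[(iii)] the numbers $t+\frac12-\theta(y)$ and $t+\frac32-\theta(y)$ are nonzero, and as many of them are negative as there are negative signs among $s_a,s_b$.
\end{enumerate}
By (i) and continuity, there is $\beta>0$ such that the same holds, for all these pairs $(a,b)$, on each sphere obtained by fixing $t$ and $\xi_4$ with $|t|<\beta$ and $\xi_4^2<\beta$.

\emph{Step 2: the functions $f_k$.} Set $g=1$, $f_r=1$ and, for $1\leq k<r$,
\[
f_k=t-k\xi_4^2+\gamma k^2,\qquad f_{k+r}=t-k\xi_4^2+\gamma(k^2+\alpha'),
\]
with $\alpha',\gamma>0$. In the plane with coordinates $(\xi_4^2/\gamma,\,t/\gamma)$, these functions define lines. For $k<l<r$ the lines $k$ and $l$ meet at $(k+l,kl)$, and no three of these lines are concurrent. The line $k+r$ is parallel and close to the line $k$. Hence, for small $\alpha'$, any two nonparallel lines of the whole family meet at a point with positive first coordinate which lies on no third line. We then take $\gamma$ so small that all these points satisfy $|t|<\beta$ and $0<\xi_4^2<\beta$.

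Call a quadruple $1\leq a\leq k<l<b\leq m$ \emph{good} if none of the numbers $k$, $l$, $l-k$, $b-a$ is equal to $r$. For a good quadruple, the equations $f_k=f_l=0$ determine one value of $t$ and two opposite nonzero values of $\xi_4$, and at these values $(f_k,f_l)$ can replace $(t,\xi_4)$ as coordinates. By Step 1 we obtain sixteen double points of type $(a,b;k,l)$. Let $Z$ be the set of all these points. Assumption {\bf (S)} holds, because the sign of the numerator of $\omega_{kl}$ is fixed by (ii), while its denominator depends only on $(t,\xi_4^2)$, that is, on $(k,l)$.

\emph{Step 3: the index.} We apply Proposition~\ref{pr:chain}, and we take the direct sum of the resulting matrix with
\[
\mathrm{diag}\big(t+\tfrac12-\theta(y),\ t+\tfrac32-\theta(y)\big).
\]
Exactly $2q$ of the signs $s_1,\dots,s_m$ are negative. By (ii) and (iii), all the nodes obtained have index $2q$ for the enlarged matrix.

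Put the indices $1,\dots,r$ and the first additional index in one group, and the remaining indices in a second group. The entries joining the two groups are constant. Within the two groups, the terms in $t$ and the terms quadratic in $\xi$ are the same. The enlarged matrix is therefore of the form \eqref{quad}, with $r+1$ in place of $r$ and with $B=\id+O(\eta)$ positive definite. Proposition~\ref{pr:quad} gives a Hamiltonian of dimension $4(r+1)$ which has, for each good quadruple, sixteen sinks and sixteen sources between $\lambda_{2q}$ and $\lambda_{2q+1}$.

\emph{Step 4: the count.} The quadruples $a\leq k<l<b$ correspond to the subsets $\{a,k+1,l+1,b+1\}$ of $\{1,\dots,m+1\}$ with four elements. Each of the four forbidden equalities determines one element from the other three. Since $2m\geq n-8$, the number of sinks and the number of sources are both at least
\begin{align*}
16\left[\binom{m+1}{4}-4\binom{m+1}{3}\right]&=\frac{(2m+2)(2m)(2m-2)(2m-36)}{24}\\
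&\geq\frac{(n-6)(n-8)(n-10)(n-44)}{24}\geq\frac{n^4-68n^3}{24}.
\end{align*}

\emph{Step 5: arbitrary $j$.} Replacing $H$ by $-H$ exchanges $j$ with $n-2-j$, so we may assume $j\leq(n-2)/2$. The number $n'=n-4(r+1)$ belongs to $\{1,2,3,4\}$, and $j\leq2r+n'$. Thus $j=2q+j'$ for some $0\leq q\leq r$ and $0\leq j'\leq n'$. To the Hamiltonian constructed for this $q$ we add $n'$ uncoupled constant levels, of which $j'$ lie below and $n'-j'$ lie above the energies of all our intersections. This gives the required Hamiltonian, and Lemma~\ref{lem:schur} provides a neighborhood of it.
\end{proof}

\section{Stability under arbitrary changes of the drift}\label{s:drift}

The intersections found so far survive small perturbations. We now fix the control Hamiltonians, let the drift be arbitrary, and consider the two lowest levels. We make the following assumption.

\smallskip
\noindent{\bf (A)} For every $\vv\in S^2$, the lowest eigenvalue $\mu(\vv)$ of $H_\vv$ is simple.
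\smallskip

Since multiple eigenvalues have codimension three, {\bf (A)} holds on an open and dense set of triples. The lowest eigenspaces of $H_\vv$ then form a complex line bundle over $S^2$. Its Chern number $\mathfrak c(H_1,H_2,H_3)$ is locally constant.

We call a drift \emph{regular} if every $\uu$ with $\lambda_0(\uu)=\lambda_1(\uu)$ is a conical intersection. By Sard's theorem, for almost every $H_0$ the map $H(\cdot)$ avoids the matrices with an eigenvalue of multiplicity at least three, and is transversal to the manifold of matrices whose lowest eigenvalue is double. Almost every drift is therefore regular.

The next lemma is the standard sum rule of \cite{Simon,Bruno}, expressed in terms of the non-mixing field.

\begin{lemma}\label{lem:sum}
Assume {\bf (A)}. The regular drifts form an open set, on which the number of intersections between $\lambda_0$ and $\lambda_1$ is finite and locally constant. For each regular drift, the numbers of sinks and of sources differ by $|\mathfrak c(H_1,H_2,H_3)|$.
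\end{lemma}

\begin{proof}
By {\bf (A)}, the lowest eigenvalue of $sH_0+H_\uu$, $s\in[0,1]$, is simple for $|\uu|\geq R$, where $R$ is locally uniform in $H_0$. The first claim follows by compactness, since nodes are isolated and continue uniquely under small perturbations. The homotopy in $s$ shows that the lowest eigenspaces of $H(\uu)$ have Chern number $\mathfrak c$ over $\{|\uu|=R\}$. This number is the sum of the Chern numbers over small spheres around the intersections. Over such a sphere, the bundle is homotopic to the lower eigenbundle of the matrix $(\langle\psi_\alpha,H_\vv\psi_\beta\rangle)_{\alpha,\beta=1,2}$, whose traceless part is an invertible linear function of $\vv$. Its Chern number is $\pm1$, according to the sign of $\det\mathcal M/(2\ii)$.
\end{proof}

For the spin matrices, $|\mathfrak c|=n-1$. The following construction gives cubic growth. It generates a function space of quadratic dimension by multiplying two short lists of functions, as is done for determinantal representations in \cite{BDDHP}. The map $h$ below is modelled on the two-band Hamiltonian of \cite{QWZ}.

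\begin{proposition}\label{pr:chern}
For every $r\geq1$ there exist $H_1,H_2,H_3\in\Herm(12r)$ satisfying {\bf (A)}, with $\mu<0$ on $S^2$ and $|\mathfrak c(H_1,H_2,H_3)|=2r^3$.
\end{proposition}

\begin{proof}
\emph{Step 1: a map of large degree.} Write the points of $\R^3$ as $x=(w,z)\in\C\times\R$. Let $b_1,\dots,b_{2r}$ be distinct nonzero real numbers, not all of the same sign, and let $I$ be the bounded interval on which all the functions $1-b_pz$ are positive. The function
\[
\rho(z)=2r+1-\sum_{p=1}^{2r}\frac1{1-b_pz}
\]
is concave on $I$, tends to $-\infty$ at both ends, and satisfies $\rho(0)=1$. Hence $\Omega=\{z\in I,\ |w|^2\leq\rho(z)\}$ is a smooth compact convex body, with the origin in its interior.

Consider the $2r^2+1$ rational functions
\begin{equation}\label{basis}
1,\qquad\frac{\rho(z)^k}{1-b_pz}\qquad(0\leq k<r,\quad1\leq p\leq2r).
\end{equation}
The function with indices $(k,p)$ has a pole of order $k+1$ at $1/b_p$, and poles of order at most $k$ elsewhere. The functions \eqref{basis} are therefore linearly independent. They belong to the space
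\[
\mathcal E=\Big\{P(z)\prod_p(1-b_pz)^{-r}\ :\ P\in\R[z],\ \deg P\leq2r^2\Big\},
\]
and so they form a basis of it.

Choose points $z_1<\dots<z_{2r^2}$ of $I$ at which $\rho>0$. Let $\varphi\in\mathcal E$ have simple zeros at these points and no other zero in $I$. By interpolation, let $\chi\in\mathcal E$ satisfy $\chi(z_s)=0$ for even $s$ and $\chi(z_s)<-\rho(z_s)^r$ for odd $s$. On $\partial\Omega$ we define
\[
h=(h_1,h_2,h_3)=\big(\im w^{2r},\ \varphi(z),\ \re w^{2r}+\chi(z)\big).
\]
The components $h_1,h_2$ vanish together exactly when $z=z_s$ and $w^{2r}=\pm\rho(z_s)^r$. At these points $h_3\neq0$, and $h_3>0$ if and only if $s$ is even and $w^{2r}>0$. This leaves $r^2\cdot2r$ points. At each of them, the Jacobian of $(h_1,h_2)$ in the coordinates $(\arg w,z)$ is $2r\rho(z_s)^r\varphi'(z_s)$, whose sign is the same for all even $s$. Thus $h/|h|:\partial\Omega\to S^2$ has degree $\pm2r^3$.

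\emph{Step 2: a matrix whose kernel generates $h$.} We define an affine map $L_\eta:\R^3\to\Herm(6r)$, with rows and columns indexed by the vertices of a rooted tree. The diagonal entry of the root is $2r+1$. Every other vertex $\nu$ has a diagonal entry $a_\nu$, and its row has the entry $-\ell_\nu$ in the column of its parent. Entries between nonadjacent vertices are zero. We attach to the root
\begin{itemize}
\item one leaf with $(a,\ell)=(1,w)$;
\item $2r$ leaves with $(a,\ell)=(1-b_pz,1)$;
\item a path of $2r$ vertices with $(a,\ell)=(1,\eta w)$;
\item a path of $2r-2$ vertices with $a=1$ and with $\ell$ alternately equal to $\eta w$ and $\eta\overline w$.
\end{itemize}
The matrix $L_\eta(0)$ is positive definite, and $L_0(x)$ is positive semidefinite exactly when $x\in\Omega$.

On a fixed neighborhood of $\Omega$ and for small $\eta$, the block of $L_\eta$ obtained by deleting the root is positive definite. So there is a unique vector $\phi(x)$ whose root component is $1$ and such that all the other components of $L_\eta\phi$ vanish. At a leaf attached to the root, $\phi_\nu=\ell_\nu/a_\nu$. Along each path, solving the equations from the free end shows that $\phi_\nu$ is $\ell_\nu(1+O(\eta^2))$ times the component of the parent. After division by suitable powers of $\eta$, the components of $\phi$ thus include, up to errors $O(\eta^2)$, the functions
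\[
\frac1{1-b_pz}\quad(1\leq p\leq2r),\qquad|w|^{2k}\quad(0\leq k<r),\qquad w^{2r}.
\]
On $\partial\Omega$ we have $|w|^2=\rho(z)$. By \eqref{basis}, each $h_\alpha$ is then a real linear combination of real and imaginary parts of products of one of these functions with the conjugate of another. We use these expressions to extend $h$ to a neighborhood of $\partial\Omega$, so small that $|h|$ is bounded away from zero on it. There are constant Hermitian matrices $W_1,W_2,W_3$, depending on $\eta$, such that on this neighborhood
\begin{equation}\label{W}
\langle\phi,W_\alpha\phi\rangle=h_\alpha+O(\eta^2),\qquad\alpha=1,2,3.
\end{equation}

\emph{Step 3: doubling.} Fix a small $\eta>0$, then a small $\eps>0$, and set
\[
\widehat L(x)=\id_2\otimes L_\eta(x)+\eps\sum_{\alpha=1}^3\sigma_\alpha\otimes W_\alpha.
\]
Since $\widehat L(0)$ is positive definite, we can define $H_1,H_2,H_3\in\Herm(12r)$ by
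\[
\widehat L(0)^{-1/2}\,\widehat L(x)\,\widehat L(0)^{-1/2}=\id+H_x.
\]
If $\mu(\vv)<0$, the ray $\R_+\vv$ leaves the set $\{\widehat L\geq0\}$ at the point $x(\vv)=-\vv/\mu(\vv)$, and $\widehat L(0)^{1/2}$ maps $\ker\widehat L(x(\vv))$ onto the lowest eigenspace of $H_\vv$. For $\id_2\otimes L_0$ in place of $\widehat L$, this set is the compact body $\Omega$, so that $\mu<0$ and $x(\cdot)$ is the radial parametrization of $\partial\Omega$. By continuity of the lowest eigenvalue, for our $\eta$ and $\eps$ we still have $\mu<0$, and $x(\cdot)$ is uniformly close to that parametrization.

The Schur complement of $\widehat L$ onto the two copies of the root is
\[
\langle\phi,L_\eta\phi\rangle\,\id_2+\eps\sum_\alpha\langle\phi,W_\alpha\phi\rangle\,\sigma_\alpha+O(\eps^2).
\]
By \eqref{W}, its traceless part is $\eps\sum_\alpha\widehat h_\alpha\sigma_\alpha$, with $\widehat h$ uniformly close to $h$ and hence nonzero. At $x(\vv)$ the Schur complement is positive semidefinite and singular, so its kernel is the lower eigenline of $\sum_\alpha\widehat h_\alpha\sigma_\alpha$. The kernel of $\widehat L(x(\vv))$ projects isomorphically onto this line. Hence {\bf (A)} holds, and the lowest eigenbundle of $H_\vv$ is the pullback of the Hopf bundle by $\vv\mapsto(\widehat h/|\widehat h|)(x(\vv))$. This map has degree $\pm2r^3$ by Step 1.
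\end{proof}

\begin{theorem}\label{th:drift}
\begin{enumerate}
\item[(i)] For every $n\geq12$ there is a nonempty open set of triples in $\Herm(n)^3$ which satisfy {\bf (A)} and have the following property. For every regular drift, the numbers of sinks and of sources between $\lambda_0$ and $\lambda_1$ differ by $2\lfloor n/12\rfloor^3$. In particular, these two levels have at least $2\lfloor n/12\rfloor^3$ conical intersections for almost every drift.
\item[(ii)] For every $n\geq2$ and every triple in $\Herm(n)^3$ satisfying {\bf (A)}, there is a nonempty open set of regular drifts for which $\lambda_0$ and $\lambda_1$ have at most $n(n-1)^2$ intersections.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the matrices of Proposition~\ref{pr:chern} with $r=\lfloor n/12\rfloor$, and extend them by zero to dimension $n$. Since $\mu<0$, the lowest eigenbundle is unchanged. Both {\bf (A)} and the value of $\mathfrak c$ persist under small perturbations, and (i) follows from Lemma~\ref{lem:sum}. Statement (ii) follows from Lemma~\ref{lem:sum} and Proposition~\ref{pr:few}.
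\end{proof}

\section{Final remarks}\label{s:final}

In Theorem~\ref{th:total}, all the pairs of subsequent levels intersect. Hermitian matrices with two distinct multiple eigenvalues have codimension six, so they are avoided by almost every Hamiltonian. The spread controllability theorem \cite[Theorem 4.9]{CM} therefore applies to almost all the Hamiltonians in the open set of Theorem~\ref{th:total}.

Theorem~\ref{th:pair} bears on the use of the non-mixing flow to locate intersections. A trajectory joins at most two of them. Listing in this way all the intersections of the two lowest levels may thus require $n^4/24-3n^3$ trajectories, although the Hamiltonian has only $4n^2$ real coefficients. Theorem~\ref{th:drift} shows that, under {\bf (A)}, the smallness assumption in the structural stability theorem is needed for all but a fraction $O(1/n)$ of so many intersections, and that this order cannot be lowered as a bound on the number forced by the controls.

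Our constructions use several successive small parameters, and they give no lower bound on the distances between the intersections or on the size of the admissible perturbations. We have not determined the exact value of $\mathcal N_j(n)$, nor the best constant in Theorem~\ref{th:drift}, nor the analogue of the latter for the other pairs of levels.

\appendix

\section{Drifts of rank one}\label{app}

\begin{proposition}\label{pr:few}
Assume {\bf (A)}. For almost every $e\in\C^n$, the drift $H_0=-\langle e,\cdot\rangle\,e$ is regular, and $\lambda_0$ and $\lambda_1$ have at most $n(n-1)^2$ intersections.
\end{proposition}

\begin{proof}
Subtracting multiples of the identity, we may assume that $H_1,H_2,H_3$ are traceless, so that $\mu<0$ on $S^2$. Let $P(\vv)$ be the projection onto the lowest eigenspace of $H_\vv$. Let $R(\vv)$ be the inverse of $H_\vv-\mu(\vv)\,\id$ on $\ker P(\vv)$, extended by zero. By Sard's theorem, for almost every $e\neq0$ the section $\vv\mapsto P(\vv)e$ of the lowest eigenbundle has only nondegenerate zeros. They form a finite set $\mathcal Z\subset S^2$.

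Let $\lambda_0(\uu)=\lambda_1(\uu)$. Then $\uu\neq0$, and we set $\vv=\uu/|\uu|$. By interlacing for rank one perturbations, this eigenvalue equals $|\uu|\mu(\vv)$ and has multiplicity two. Take an orthonormal basis $\psi_1,\psi_2$ of its eigenspace with $\psi_1\perp e$. Then $\psi_1$ spans the range of $P(\vv)$, so that $\vv\in\mathcal Z$. The equation for $\psi_2$ gives $|\uu|\psi_2=\langle e,\psi_2\rangle R(\vv)e$. Hence $\langle e,\psi_2\rangle\neq0$ and $|\uu|=\langle e,R(\vv)e\rangle$. Each point of $\mathcal Z$ thus corresponds to at most one intersection.

The derivative of the section at $\vv$ in a tangent direction $\ww$ is $-P(\vv)H_\ww R(\vv)e$. Since the zero is nondegenerate, the real linear map $\R^3\ni\ww\mapsto\langle\psi_1,H_\ww\psi_2\rangle$ is onto $\C$. Its kernel is spanned by $\vv$, and $\langle\psi_2,H_\vv\psi_2\rangle>\langle\psi_1,H_\vv\psi_1\rangle$ by {\bf (A)}. The conicity matrix is therefore invertible, and the drift is regular.

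It remains to count $\mathcal Z$. On the surface formed by the points $x=-\vv/\mu(\vv)$, the polynomial $\det(\id+H_x)$ vanishes with nonzero radial derivative, and the adjugate matrix $\mathrm{adj}(\id+H_x)$ is a positive multiple of $P(\vv)$. Choose $e'\in\C^n$ with $P(\vv)e'\neq0$ for all $\vv\in\mathcal Z$. The points of $\mathcal Z$ then give distinct nondegenerate solutions $x\in\R^3$ of
\[
\det(\id+H_x)=0,\qquad\re\langle e',\mathrm{adj}(\id+H_x)e\rangle=0,\qquad\im\langle e',\mathrm{adj}(\id+H_x)e\rangle=0.
\]
These equations have degrees at most $n$, $n-1$ and $n-1$. B\'ezout's inequality gives $\#\mathcal Z\leq n(n-1)^2$.
\end{proof}

\end{document}
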